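\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newcommand{\An}{\operatorname{An}}
\newcommand{\bi}{\leftrightarrow}
\title{A Complete Graphical Criterion for Comparing the Post-Treatment Biases of Partial Regression Coefficients in Linear Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper determines when the graph of a linear structural equation model guarantees that one regression is no more biased for a causal effect than another. Both regressions may be confounded, and both may adjust for mediators, descendants of mediators, or descendants of the outcome. First, we give a necessary and sufficient graphical criterion that can be checked in polynomial time. It covers total and controlled total effects in every acyclic directed mixed graph. Second, we show that any such guarantee places the better coefficient between the causal effect and the worse coefficient, so that two biased regressions yield a one-sided bound on the effect. We also show that a regression adjusting for a mediator of the target effect never improves uniformly on another regression. The results use only second moments.
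\end{abstract}

\section{Introduction}
Empirical researchers seldom have a covariate set that removes all bias from a partial regression coefficient. More often they have several imperfect regressions and must decide which to trust. Graphical theory settles the case of zero bias. For total effects it does so through the back-door criterion \citep{Pearl2009} and its complete versions \citep{Shpitser2010,Perkovic2018}. For controlled total effects in linear structural equation models (SEMs) it does so through the selective-door criterion of \citet{Shimokawa2025}. When both candidate regressions fail these criteria, the criteria do not distinguish between them. Our objective is to determine exactly when the graph alone orders the two biases.

The question is hardest for post-treatment covariates. If no covariate is affected by the treatment, the bias is itself a regression coefficient in a smaller graph. Otherwise it is a difference between a regression coefficient and a causal effect that depend on the same parameters.

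As an example, consider $x\to m\to y$ with covariates $m\to d_1$ and $y\to d_2$. If all coefficients and error variances equal one, adjusting for $d_1$ gives bias $-1/2$, and adjusting for $d_1$ and $d_2$ gives bias $-4/5$. Dropping $d_2$ in fact never increases the absolute bias in this graph. Now add an edge $x\to y$ with coefficient $c$. The first bias is unchanged, but the second becomes $-(4+3c)/5$, which can vanish. An edge that touches neither covariate has destroyed the guarantee.

Our main contribution, Theorem~\ref{thm:main}, lists all the situations in which such a guarantee holds. For total effects it places no restriction on the graph or on the two covariate sets. Apart from zero bias and equal coefficients, there are four situations. In one, the biases are ordered in the same way as the coefficients of an artificial cause added to the graph. In the other three, the better regression adjusts for noisy measurements of mediators or of the outcome.

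The closest earlier work treats particular structures. \citet{Elwert2014} and \citet{Cinelli2024} catalogue graphs that produce post-treatment bias. \citet{Pearl2010,Pearl2013} computes the consequences of adjusting for instruments, proxies of confounders, and children of mediators. \citet{Shimokawa2025} gives a general formula for post-treatment bias but does not compare its size across covariate sets. To our knowledge, no necessary and sufficient condition for ordering post-treatment biases has been given.

Section~\ref{sec:pre} introduces the graphical notions. Section~\ref{sec:main} states the results, Section~\ref{sec:disc} relates them to the literature, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Model Setup}
Let $G$ be an acyclic directed mixed graph on a finite set $V$, which may include unobserved variables. The model is
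\[
X_v=\sum_{p\to v}a_{vp}X_p+u_v,\qquad v\in V.
\]
The error covariance matrix $\Omega=(\omega_{vw})$ is positive definite, and $\omega_{vw}=0$ unless $v=w$ or $v\bi w$. A \emph{parameter point} is any such pair $(A,\Omega)$, and $\equiv$ denotes equality as functions of the parameters. We allow zero values on edges; by continuity, excluding them would change none of the results. We write $\beta_{yx|Z}$ for the coefficient of $X_x$ in the population regression of $X_y$ on $X_x$, $X_Z$ and a constant.

\subsection{Graph Terminology and Notation}
The set $\An(Z)$ consists of $Z$ and its ancestors. The words \emph{earlier}, \emph{later} and \emph{last} refer to a fixed topological order. Colliders, back-door paths, blocking and d-separation have their usual meanings for mixed graphs. A partial covariance vanishes at every parameter point if and only if the corresponding d-separation holds \citep{Spirtes1998}. We write $Z\cup x$ for $Z\cup\{x\}$, and $F-S$ for a graph $F$ with the vertices in $S$ deleted.

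\subsection{Equation Graph and the Core Criterion}
\begin{defi}[Equation graph]
The undirected graph $H$ has a \emph{variable} $v$ and an \emph{equation} $\hat v$ for each $v\in V$. It has a loop at each $\hat v$, an edge $v\hat v$ for each $v$, an edge $p\hat v$ for each $p\to v$, and an edge $\hat v\hat w$ for each $v\bi w$. Given $x$ and $y$, let $H_Z$ be the subgraph induced by the vertices $v,\hat v$ with $v\in\An(Z\cup\{x,y\})$.
\end{defi}

\begin{defi}[Core]
Let $Z\subseteq V\setminus\{x,y\}$. A \emph{configuration} is a path from $x$ to $y$ in $H-Z$, together with disjoint loops, edges and cycles that cover exactly the remaining vertices of $H-Z$. The \emph{core} of $Z$ is the vertex set of the component of $x$ in the union of all configurations.
\end{defi}
A configuration exists exactly when $Z$ does not d-separate $x$ and $y$; see Section~\ref{app:det}.

\begin{defi}[Core criterion]\label{def:core}
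We write $Z'\preceq Z$ relative to $(x,y)$ if $Z'$ d-separates $x$ and $y$, or if neither set does and the following hold:
\begin{itemize}
\item[(i)] $Z$ and $Z'$ have the same core $C$;
\item[(ii)] $Z'$ meets every path that starts at a variable of $C-x$, continues in $H_Z-C$, and ends in $Z$;
\item[(iii)] $Z$ meets every path that starts at an equation $\hat v\in C$ with $v\in\An(Z\cup x)$, continues in $H_{Z'}-C$, and ends in $Z'$.
\end{itemize}
A path may be met at its endpoint. We write $Z\sim Z'$ if $Z\preceq Z'$ and $Z'\preceq Z$.
\end{defi}

\subsection{Controlled Total Effect and Proxy Sets}
Fix a treatment $x$, an outcome $y$ and a set $M\subseteq V\setminus\{x,y\}$. A \emph{target path} is a directed path from $x$ to $y$ that avoids $M$. The controlled total effect $\tau$ is the sum, over target paths, of the products of path coefficients \citep{Shimokawa2025}. For $M=\emptyset$ it is the total effect.

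Let $D$ be the set of vertices other than $x$ on target paths. An \emph{exit} is an edge $g\to c$ with $g\in D\cup x$ and $c\notin D$. We use three modifications of $G$.
\begin{itemize}
\item $G^+$ adds a vertex $i$, the edge $i\to x$, and an edge $i\to c$ for every head $c$ of an exit.
\item $G^\circ$ replaces each exit $g\to c$ by $i_{gc}\to c$, and adds $i_{xx}\to x$. Each $i_{gc}$ is a new vertex with no other edge.
\item $G^s$, for $s\in D$, adds vertices $s^*,i$ and edges $s\to s^*\leftarrow i$, and replaces each exit $s\to c$ by $s^*\to c$.
\end{itemize}

\begin{defi}[Proxy set]
Let $M\subseteq Z$ and $Z\cap(D\cup x)=\emptyset$. The set $Z$ \emph{measures} $g\in D$ if some exit $g\to c$ has $c\in\An(Z)$. It is a \emph{proxy set} if it measures at least one vertex and, in $G^\circ$, the set $Z\cup x$ d-separates every $i_{gc}$ from $y$ and from every $i_{he}$ with $h\ne g$.
\end{defi}

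\begin{defi}[Attenuating set]
A proxy set $Z$ is \emph{attenuating} if
\begin{itemize}
\item[(i)] all the vertices that it measures lie on exactly the same target paths, and
\item[(ii)] for each measured $g\neq y$, the set $Z\cup x$ blocks every back-door path from $g$ to $y$ in $G^\circ$.
\end{itemize}
\end{defi}

\section{Bias and Regression}\label{sec:main}
\subsection{Problem Formulation}
A \emph{covariate set} is any $Z$ with $M\subseteq Z\subseteq V\setminus\{x,y\}$. Its bias is $\gamma_Z=\beta_{yx|Z}-\tau$. We say that $Z'$ \emph{dominates} $Z$ if
\[
|\gamma_{Z'}|\le|\gamma_Z|\quad\text{at every parameter point.}
\]
The problem is to decide dominance from $G$. If there is no target path, then $\tau=0$ and the following proposition gives the answer. We use it as a tool in the general case.

\begin{prop}\label{prop:core}
Let $Z,Z'\subseteq V\setminus\{x,y\}$. Then $|\beta_{yx|Z'}|\le|\beta_{yx|Z}|$ at every parameter point if and only if $Z'\preceq Z$ relative to $(x,y)$. In that case $\beta_{yx|Z'}$ always lies between $0$ and $\beta_{yx|Z}$.
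\end{prop}

\subsection{Main Result}
From now on, assume that a target path exists.

\begin{thm}[Comparison of biases]\label{thm:main}
A covariate set $Z'$ dominates a covariate set $Z$ if and only if at least one of the following holds.
\begin{itemize}
\item[(a)] $Z'$ is disjoint from $D$, and $Z'\cup x$ d-separates $i$ and $y$ in $G^+$.
\item[(b)] $Z'\sim Z$ relative to $(x,y)$ in $G$.
\item[(c)] Both sets are disjoint from $D$, and $Z'\cup x\preceq Z\cup x$ relative to $(i,y)$ in $G^+$.
\item[(d)] Both are proxy sets that measure only the same vertex $s$, and $Z'\cup x\preceq Z\cup x$ relative to $(i,y)$ in $G^s$.
\item[(e)] Both are attenuating, $Z$ measures every vertex that $Z'$ measures, and $Z\preceq Z'$ relative to $(x,s)$ in $G$, where $s$ is the last vertex measured by $Z$.
\item[(f)] $Z'$ is a proxy set that measures a single vertex or is attenuating, and $Z\sim Z'\cup s$ relative to $(x,y)$ in $G$, where $s$ is the last vertex measured by $Z'$. For $s=y$, this last requirement means that $Z$ d-separates $x$ and $y$.
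\end{itemize}
The conditions can be checked in time polynomial in $|V|$.
\end{thm}

Condition (a) says that $Z'$ is unbiased, and (b) says that the two coefficients coincide. Note that the order of $Z$ and $Z'$ is reversed in (e).

\begin{cor}[One-sided bound]\label{cor:between}
If $Z'$ dominates $Z$, then $\beta_{yx|Z'}$ lies between $\tau$ and $\beta_{yx|Z}$ at every parameter point. Thus $\beta_{yx|Z'}>\beta_{yx|Z}$ implies $\tau\ge\beta_{yx|Z'}$, and likewise with both inequalities reversed.
\end{cor}

\begin{cor}[Adjustment for mediators]\label{cor:med}
If $Z'$ meets $D$ and dominates $Z$, then $\beta_{yx|Z'}\equiv\beta_{yx|Z}$.
\end{cor}

The converse of Corollary~\ref{cor:between} is immediate. Theorem~\ref{thm:main} therefore also determines when the graph justifies reading a change in the coefficient as a move toward the causal effect.

\subsection{Post-Treatment Bias}
Conditions (d)--(f) share a mechanism. A proxy set acts as a collection of noisy measurements of vertices in $D$, with mutually uncorrelated errors. In the cases below, it produces a fraction of the bias that exact measurement would produce. We put $\gamma_{Z\cup y}=-\tau$.

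\begin{prop}\label{prop:proxy}
Let $Z$ be a proxy set that measures a single vertex or is attenuating, and let $s$ be the last measured vertex. Then
\[
\gamma_Z=(1-\kappa)\,\gamma_{Z\cup s},\qquad \kappa=1/\det(I+\Sigma P)\in(0,1].
\]
Here $\Sigma$ is the partial covariance matrix of $X_D$ given $Z\cup x$ when the exits are deleted, and $P$ is the diagonal matrix of measurement precisions defined in Section~\ref{app:red}.
\end{prop}

Table~\ref{tab:ex} illustrates the theorem. In each of the first four rows only the stated condition holds, so none of (c)--(f) can be omitted. The first row shows that adding a cause of the mediator can be guaranteed to help. The last row shows that, under confounding, replacing a mediator by its proxy can hurt.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Edges added to $x\to m\to y$ & $Z$ & $Z'$ & Condition\\ \hline
$x\to d\leftarrow m$, $w\to m$ & $\{d\}$ & $\{d,w\}$ & (c)\\
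$m\to d_1$, $m\to d_2$, $m\bi y$ & $\{d_1,d_2\}$ & $\{d_1\}$ & (d)\\
$m\to d_1$, $y\to d_2$ & $\{d_1,d_2\}$ & $\{d_1\}$ & (e)\\
$m\to d$, $m\bi y$ & $\{m\}$ & $\{d\}$ & (f)\\
$m\to d_1$, $y\to d_2$, $x\to y$ & $\{d_1,d_2\}$ & $\{d_1\}$ & none\\
$m\to d$, $x\bi y$ & $\{m\}$ & $\{d\}$ & none\\ \hline
\end{tabular}
\caption{Dominance of $Z'$ over $Z$ for the total effect}\label{tab:ex}
\end{table}

\section{Discussion}\label{sec:disc}
\subsection{Relationship to Criteria for Covariate Selection}
For $M=Z'$, condition (a) characterizes the same identity as the selective-door criterion, by a single d-separation. The vertex $i$ is modelled on the intervention indicators of \citet{Pearl2009}, except that it also points to the heads of the exits. The bias formula of \citet{Shimokawa2025}, which follows directed paths out of the treatment before other paths are entered, suggested our representation \eqref{eq:eta}.

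\citet{PearlPaz2014} characterize covariate sets with equal nonparametric adjustment functionals. \citet{Henckel2022} order the asymptotic variances of unbiased regressions. \citet{Rutsch2025} allow biased sets and minimize finite-sample mean squared error. Theorem~\ref{thm:main} complements these results by ordering the biases themselves.

\subsection{Relationship to Inequalities for Partial Associations}
\citet{ChaudhuriRichardson2003} and \citet{Chaudhuri2014} give sufficient conditions for ordering squared partial correlations, which the latter shows to be complete on trees. \citet{Pena2020} factorizes partial covariances in singly connected diagrams. That factorization contains the attenuation phenomenon of Proposition~\ref{prop:proxy} for such diagrams. These works measure distance from zero, as Proposition~\ref{prop:core} does, whereas Theorem~\ref{thm:main} measures distance from the causal effect.

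Our proofs use several known ideas. Expansions of covariances and their minors over paths appear in \citet{JonesWest2005} and \citet{Draisma2013}. \citet{Drton2024} study implications between vanishing partial covariances through polynomial divisibility. Lemma~\ref{lem:tight} is a form of the decomposition of \citet{Dulmage1958}, and Lemma~\ref{lem:var} adapts the Laplacian construction of \citet{Drton2011}.

\section{Conclusion}\label{sec:conc}
We have characterized all pairs of regressions whose biases for a common total or controlled total effect are ordered by the graph. When the criterion holds, the two coefficients bound the effect on one side whenever they differ. When it fails in both directions, each regression is strictly better at some parameter point, so a preference on grounds of bias needs information beyond the graph. The analysis is confined to linear acyclic models with unrestricted signs and magnitudes. Sign restrictions, feedback and nonlinear mechanisms are not treated here.

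\section{Appendix}
Parameters that are not specified are generic, and inequalities extend to other values by continuity. A prime marks a quantity computed for $Z'$. For symmetric matrices, $\le$ is the semidefinite order.

\subsection{Determinants of the Equation Graph}\label{app:det}
Let $K$ be the symmetric matrix with an independent entry $k_{ab}$ for each edge or loop $ab$ of $H$. Listing equations first,
\[
K=\begin{pmatrix}\Omega&B\\ B^\top&0\end{pmatrix}.
\]
The model has $B=I-A$. We also let the entries $b_{vv}=k_{v\hat v}$ vary, and work on the open convex domain where $\Omega$ is positive definite. When all $b_{vv}\ne0$, dividing each equation by $b_{vv}$ gives an ordinary parameter point.

The same notation applies to any graph $F$ with looped equations and pairwise nonadjacent variables. Put
\[
\Delta(F)=|\det K_F|=\det\Omega_F\,\det(B_F^\top\Omega_F^{-1}B_F).
\]
Call $F$ \emph{regular} if $\Delta(F)\not\equiv0$, that is, if its variables can be matched to distinct adjacent equations. A vertex $h$ of a regular $F$ is \emph{removable} if $F-h$ is regular, or equivalently if $(K_F^{-1})_{hh}\not\equiv0$. Variables are always removable. The equation block of $K_F^{-1}$ is positive semidefinite, so it vanishes in the rows of nonremovable equations.

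A \emph{null vector} of $F$ is a vector $m$ on its equations with $m^\top B_F=0$. Deleting a set of equations preserves regularity exactly when null vectors take arbitrary values on that set. The null vectors of $H-Z$ are spanned by the rows $Z$ of $B^{-1}$. Hence $\hat v$ is removable from $H-Z$ if and only if $v\in\An(Z)$.

The variable block of $-K_{H-Z}^{-1}$ is the partial covariance matrix given $Z$. With $f(F)=(\operatorname{adj}K_F)_{xy}$, we obtain
\begin{equation}\label{eq:beta}
\beta_{yx|Z}=f(H-Z)/\det K_{H-Z-x}.
\end{equation}
Equivalently, $\beta_{vx|Z}=\xi_v$, where $\xi$ minimizes $\xi^\top B^\top\Omega^{-1}B\xi$ subject to $\xi_x=1$ and $\xi_Z=0$.

Two terms of a minor of $K$ that have the same monomial differ only by reversing cycles, so they have the same sign. There is thus no cancellation, and the monomials of $f(H-Z)$ are exactly the configurations. Moreover, the inverse of a generically nonsingular submatrix $Y$ has the same zero pattern as if all entries of $Y$ were independent. A nonzero entry $Y_{ab}$ therefore occurs in $\det Y$ exactly when $Y^{-1}_{ba}\not\equiv0$. Differentiating the inverse in an independent entry also gives
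\begin{equation}\label{eq:trans}
Y^{-1}_{ab}\not\equiv0,\quad Y_{bc}\not\equiv0,\quad Y^{-1}_{cd}\not\equiv0\quad\Longrightarrow\quad Y^{-1}_{ad}\not\equiv0 .
\end{equation}

We write $N(U)$ for the set of neighbours of $U$, counting loops.

\begin{lem}\label{lem:tight}
Let $F$ be regular and $X\subseteq F$. Let $U$ be the union of the supports of the rows $X$ of $K_F^{-1}$. Put $U_0=U\setminus N(U)$ and $O=F\setminus(U\cup N(U))$. Then:
\begin{itemize}
\item[(a)] $X\subseteq N(U)$, the set $U_0$ consists of variables, and $N(U)\setminus U=N(U_0)$ consists of $|U_0|$ nonremovable equations;
\item[(b)] neither $\det K_F$ nor the rows $X$ of $K_F^{-1}$ involve an edge between $O$ and $F\setminus O$.
\end{itemize}
\end{lem}
\begin{proof}
Choose a permutation $\pi$ with $k_{a\pi(a)}\not\equiv0$ for all $a$. Then $(K_F^{-1})_{\pi(a)a}\not\equiv0$, so $X\subseteq\pi(U)$, and \eqref{eq:trans} gives $N(U)=\pi(U)$. Hence $|N(U)\setminus U|=|U_0|$. The vertices of $U_0$ have no neighbours in $U$, and in particular no loops. Thus $N(U_0)\subseteq N(U)\setminus U$, and regularity forces equality. This proves (a). Block triangularity gives
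\[
\det K_F=\pm\det K[U,N(U)]\,\det K[N(U_0),U_0]\,\det K_O,
\]
and the rows in question are rows of $K[U,N(U)]^{-1}$ padded with zeros.
\end{proof}

For a variable $u\notin Z$ with $F-Z$ regular, define the partial variance
\[
\mathrm v_F(u|Z)=\frac{\Delta(F-Z-u)}{\Delta(F-Z)}=\max_{\xi\ne0,\ \xi_Z=0}\frac{\xi_u^2}{\xi^\top B^\top\Omega^{-1}B\xi}.
\]

\begin{lem}\label{lem:var}
Suppose $\mathrm v_F(u|Z')\le\mathrm v_F(u|Z)$ wherever both are defined. Then $Z'$ meets every path from $u$ to $Z$ whose equations are all removable from $F-Z-u$.
\end{lem}
\begin{proof}
Suppose that such a path avoids $Z'$, and stop it at its first vertex in $Z$. Take a generic $B^0$ and a null vector $m$ of $F-Z-u$ that is nonzero on the equations of the path. For an edge of the path between an equation $e$ and a variable $j$, put $B^1_{ej}=1/m_e$ if $j$ precedes $e$, and $B^1_{ej}=-1/m_e$ otherwise. All other entries of $B^1$ are zero. For each step from an equation $e$ to an equation $h$, let $a$ be the vector with $a_e=-1/m_e$, $a_h=1/m_h$ and zeros elsewhere. Set
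\[
B=B^1+\varepsilon B^0,\qquad \Omega=I+t\textstyle\sum aa^\top .
\]
Both variances are defined for all but finitely many $\varepsilon$.

We have $m^\top\Omega m=|m|^2$, and $m^\top B\xi=(1+O(\varepsilon))\xi_u$ whenever $\xi_Z=0$. By the Cauchy--Schwarz inequality, $\mathrm v_F(u|Z)\le(1+O(\varepsilon))|m|^2$. On the other hand, the indicator $\xi$ of the variables on the path vanishes on $Z'$ and satisfies $B^1\xi=-\sum a$. Letting $\varepsilon\to0$ and then $t\to\infty$ gives $\xi^\top B^\top\Omega^{-1}B\xi\to0$. So $\mathrm v_F(u|Z')\to\infty$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}
Let $Z$ have core $C$, and put $R=H-C$. Call the edges between $C$ and $R$ \emph{attachments}. No configuration uses an attachment, so $f(H-Z)=\phi\det K_{R-Z}$ with $\phi=f(C)$. Any configuration shows that $C-x$ and $R-Z$ are regular. By \eqref{eq:beta},
\begin{equation}\label{eq:schur}
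\beta_{yx|Z}=\frac{\phi}{\det(K_C+S)_{C-x}},\qquad S=-K[C,R-Z]\,K_{R-Z}^{-1}\,K[R-Z,C].
\end{equation}

The rows $v\notin\An(Z\cup x)$ of the minor $f(H-Z)$ are supported on a triangular block with diagonal $b_{vv}$. So $b_{vv}$ divides $f(H-Z)$ for these $v$. If $v\notin\An(Z\cup\{x,y\})$, the same holds for the columns, and $b_{vv}^2$ divides $f(H-Z)$. Hence $C\subseteq H_Z$. Let $T$ be the set of variables of $C$ outside $\An(Z\cup x)$. The equations of $C$ are then $\hat T$ together with $C_1=\{\hat v\in C:v\in\An(Z\cup x)\}$, and all neighbours of $T$ in $C$ lie in $\hat T$.

A \emph{branch} is a component of $H_Z-Z-C$. A \emph{class} is an equivalence class of the relation on $C$ generated by $S_{gh}\not\equiv0$. Put $\zeta=-K_{C-x}^{-1}K[C-x,x]$.

\begin{lem}\label{lem:branch}
\begin{itemize}
\item[(a)] Each variable of $C$ is alone in its class. If equations $g,h$ lie in one class, then $m_g$ and $m_h$ are proportional nonzero linear functions of a null vector $m$ of $H-Z-x-y$.
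\item[(b)] The neighbours in $C$ of a branch lie in one class. If that class is a variable, the equations of the branch are removable from $R-Z$.
\item[(c)] No branch is adjacent to $T$. Every $g\in T$ has a directed path to $y$ within $T$, and $\zeta_g\not\equiv0$.
\end{itemize}
\end{lem}
\begin{proof}
The vertices outside $H_Z$ contribute nothing to $S$, and null vectors vanish on them. So assume $H=H_Z$. Every equation is then removable from $H-Z-x-y$.

(a) Form $F$ from $H-Z$ by attaching one new equation to $x$ and another to $y$. This leaves the core unchanged and makes every vertex removable. Put $\Gamma=K_F^{-1}$ and $Y=K[F-y,F-x]$, so that
\[
Y^{-1}_{ab}=\Gamma_{ab}-\Gamma_{ay}\Gamma_{xb}/\Gamma_{xy}.
\]
The right side is zero if $a=x$ or $b=y$, and we extend the notation accordingly.

Suppose $S_{gh}\not\equiv0$ with $g\neq h$. Then $g$ and $h$ have respective neighbours $a$ and $b$ with $(K_{R-Z}^{-1})_{ab}\not\equiv0$. One of $a,b$ is removable from $R-Z$, by semidefiniteness if both are equations; say $b$ is. Setting the attachments to zero shows that $Y^{-1}_{ab}$, $Y^{-1}_{ba}$ and $Y^{-1}_{bb}$ are nonzero. No attachment occurs in $\det Y$, so $Y^{-1}_{hb}\equiv Y^{-1}_{ga}\equiv0$. By \eqref{eq:trans}, $Y^{-1}_{hh}\equiv Y^{-1}_{hg}\equiv Y^{-1}_{gh}\equiv0$. That is,
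\[
\Gamma_{hh}\Gamma_{xy}=\Gamma_{xh}\Gamma_{hy},\qquad
\Gamma_{gh}\Gamma_{xy}=\Gamma_{xg}\Gamma_{hy}=\Gamma_{xh}\Gamma_{gy}.
\]
Consequently the entries $(x,g)$ and $(y,g)$ of $K_{F-h}^{-1}=\Gamma-\Gamma_{\cdot h}\Gamma_{h\cdot}/\Gamma_{hh}$ vanish.

Apply Lemma~\ref{lem:tight} to $F-h$ with $X=\{x,y\}\setminus h$. Then $g\notin U$. The first identity gives $f(F)=\rho_x\rho_y\det K_{F-h}$, where $\rho_a=\Gamma_{ah}/\Gamma_{hh}$. For $a\in X$ we have $\rho_a=-\sum_{w\in U}(K_{F-h}^{-1})_{aw}k_{wh}$. Thus $f(F)$ involves no edge leaving $O$, and $O$ is disjoint from $C$. It follows that $g\in N(U)\setminus U$ is an equation that is not removable from $F-h$. Since $g$ is removable from $F$, the vertex $h$ is also an equation. Finally, $H-Z-x-y-g-h$ is not regular, which is the stated proportionality. Proportionality is transitive.

(b) Apply Lemma~\ref{lem:tight} to $R-Z$, with $X$ the neighbours of a class $J$. By the definition of a class, all neighbours of $U$ in $C$ lie in $J$. Since $U_0\cap X=\emptyset$, the set $U_0$ has no neighbour in $C$. Hence no equation of $N(U_0)$ is removable from $H-Z-x-y$, which forces $U_0=\emptyset$. So $U=N(U)$ is a union of branches containing $X$, and the first claim follows. For the second, restrict a generic null vector of $H-Z-x-y$ to the branch. The result is a null vector of $R-Z$.

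(c) Suppose $g\in T$ has a neighbour $\hat v$ in a branch. By (b), $\hat v$ is removable from $R-Z$, and hence from $H-Z-x$. Then $v$ and $g$ lie in $\An(Z\cup x)$, a contradiction. Each $g\in T$ is an ancestor of $y$, and it follows that directed paths from $g$ to $y$ stay in $T$. Lastly, apply Lemma~\ref{lem:tight} to $C-x$, with $X$ the neighbours of $x$. The polynomial $\phi=\zeta_y\det K_{C-x}$ involves no edge leaving $O$. So $O=\emptyset$, and every variable lies in $U$, the support of $\zeta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
The cases in which either set d-separates $x$ and $y$ are immediate, so we exclude them.

\emph{Sufficiency.} Let $S_0$ be the equation block of $S$, and let $-P$ be its block on the variables of $C-x$. The mixed block vanishes by Lemma~\ref{lem:branch}(a). With $B_1=B_{C-x}$, the denominator in \eqref{eq:schur} equals, up to a sign that depends only on $C$,
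\[
\Theta(S_0,P)=\det(\Omega_C+S_0)\det\bigl(P+B_1^\top(\Omega_C+S_0)^{-1}B_1\bigr).
\]
For invertible $P$ this is also $\det P\det(\Omega_C+S_0+B_1P^{-1}B_1^\top)$. For a vector $z$ on $C-x$ with equation part $\mu$ and variable part $\xi$, Lagrange multipliers give
\begin{equation}\label{eq:varia}
z^\top(K_C+S)z=\min\{m^\top\Omega m+2m^\top B\xi\}.
\end{equation}
The minimum is over extensions $m$ of $\mu$ to all equations such that $(m^\top B)_j=0$ for every variable $j$ of $R-Z$. Such vectors vanish outside $H_Z$. In particular $P\ge0$ and $\Omega_C+S_0>0$, and the two expressions show that $\Theta$ increases in each argument.

Take $\mu=0$ and a minimizer $m$ for $Z$. Set $m$ to zero except on the equations that can be reached from the variables of $C-x$ through $H_Z-C-Z-Z'$. The objective does not increase. A variable of $R-Z'$ adjacent to a retained equation lies outside $Z$, by Definition~\ref{def:core}(ii). All its neighbours in $H_Z-C$ are then retained, so its constraint still holds. The new vector is therefore feasible for $Z'$, and $P\le P'$.

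Next take $\xi=0$ and $\mu$ supported on $C_1$. Truncate a minimizer for $Z'$ to $C_1$ and the equations reachable from it through $H_{Z'}-C-Z-Z'$. By (iii), the same reasoning gives $S_0\le S_0'$ on $C_1$. By Lemma~\ref{lem:branch}(c), $P$ vanishes on $T$. Expanding along the rows and columns $T$ shows that $\Theta(\cdot,P)$ depends only on the $C_1$ block. Hence $\Theta(S_0,P)\le\Theta(S_0',P)\le\Theta(S_0',P')$. This proves the inequality and the statement about signs.

\emph{Necessity.} Write $f=f(H-Z)$ and $f'=f(H-Z')$. The hypothesis is
\begin{equation}\label{eq:hyp}
|f'|\,\Delta(H-Z-x)\le|f|\,\Delta(H-Z'-x).
\end{equation}

\emph{Step 1: divisibility.} Grade monomials by their degrees at the vertices of $H$, with a loop counting twice. The polynomial $\phi$ has degree one at $x$ and $y$, and degree two elsewhere on $C$. Its factors are homogeneous. A nonconstant factor with only even degrees would have a vertex set, not containing $x$, that no edge of a configuration leaves. This is impossible in the core. So $\phi$ is squarefree, and each irreducible factor has odd degree at some vertex. Negating that row and column of $K$ changes the sign of the factor.

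If an irreducible real polynomial changes sign on an open convex set, it divides every polynomial that vanishes on its zeros there \citep[Section~4.5]{BCR1998}. The polynomial $\Delta(H-Z-x)$ is nonzero when all $b_{vv}\neq0$, and $b_{vv}$ divides it only if $v\notin\An(Z\cup x)$. By \eqref{eq:hyp}, $\psi=\phi/\prod_{v\in T}b_{vv}$ therefore divides $f'$. Comparing degrees gives $Z'\cap C=\emptyset$. The quotient $r=f'/\psi$ has degree one on $T\cup\hat T$, zero on the rest of $C$, and two on $R-Z'$.

\emph{Step 2: $R-Z'$ is regular.} Some subgraph of $G$ whose edges form a tree still d-connects $x$ and $y$ given $Z'$ \citep[cf.][]{Geiger1990}. To see this, take a shortest walk from $x$ to $y$ whose colliders are exactly its visits to $Z'$. A closed subwalk cannot be cut out, so its first and last edges point away from its base vertex. It thus begins with a directed path to $Z'$ and ends with the reverse of such a path. One may instead go down the shorter path and back. By minimality, the subwalk consists of two directed paths of equal length. In each maximal closed subwalk, replace the way back by the way down. The edges of the resulting walk form a tree.

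Hence $r$ has a monomial supported on the equation graph of that subgraph, which is a forest with loops. Multiplied by $\prod_{v\in T}b_{vv}$, this monomial has degree two at each of its vertices, so it consists of loops and doubled edges. Removing the doubled edges $v\hat v$ with $v\in T$ leaves a cover of $R-Z'$. So $R-Z'$ is regular, and $S'$ can be defined as in \eqref{eq:schur}.

\emph{Step 3: condition (i).} Multiply the attachments at each $h\in T\cup\hat T$ by a small number $t_h$. Set the other attachments, which do not occur in $f'$, to zero. By Lemma~\ref{lem:branch}, $S$ is now supported on $\hat T\times\hat T$, so $\beta_{yx|Z}=\zeta_y$. With $\Gamma=K_{C-x}^{-1}$,
\[
\beta_{yx|Z'}=\zeta_y-\sum_{g,h}\Gamma_{yg}S'_{gh}\zeta_h\,t_gt_h+O(|t|^4).
\]
The hypothesis forces this quadratic form to be semidefinite. For $h\in\hat T$ we have $\zeta_h=0$ and $\Gamma_{yh}=(B[\hat T,T]^{-1})_{yh}\not\equiv0$. There is no $t_h^2$ term, so the cross terms in $t_h$ vanish. By Lemma~\ref{lem:branch}(c), $S'_{gh}\equiv0$ for all $g\in T$.

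Now let $g,h\in T$ with $g$ earlier than $h$, and let $\omega_{hh}\to\infty$. Then $\Gamma_{yh}$ grows linearly, while $\Gamma_{yg}$ and $\zeta$ stay fixed. The discriminant in $(t_g,t_h)$ becomes positive unless $S'_{gh}\equiv0$.

The rows $T$ of $S'$ thus have only diagonal entries. So $f'$ is even in $t_g$ for $g\in T$. By Step 1 it has degree at most one in $t_g$, and hence does not involve $t_g$. In each monomial of $r$, the vertices of $T$ are therefore joined to $\hat T$, which uses up $\hat T$. No attachment occurs in $f'$. Hence $f'=\phi\det K_{R-Z'}$, the cores agree, and \eqref{eq:hyp} becomes
\begin{equation}\label{eq:star}
\Delta(H-Z-x)\,\Delta(R-Z')\le\Delta(H-Z'-x)\,\Delta(R-Z).
\end{equation}

\emph{Step 4: condition (ii).} Let $F$ be $H-x$ with all attachments deleted except those at one variable $g\in C-x$. Then $\Delta(F-Z-g)=\Delta(C-x-g)\Delta(R-Z)$, and likewise for $Z'$. So \eqref{eq:star} gives $\mathrm v_F(g|Z')\le\mathrm v_F(g|Z)$. A path as in (ii), stopped at its first vertex in $Z$, runs through a branch adjacent to $g$. By Lemmas~\ref{lem:branch}(b) and~\ref{lem:var}, it meets $Z'$.

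\emph{Step 5: condition (iii).} Let $h\in C_1$, and let $J$ be its class for $Z'$. Let $L$ be the set of variables of $C-x$ that are adjacent to a $Z$-branch. For each $g\in L$, choose a neighbour $e_g$ in such a branch. Put $C_*=C-x-L$ and $R_*=R-\{e_g:g\in L\}$. The $e_g$ are removable and lie in different branches, so $R_*-Z$ is regular. Let $F$ consist of $C_*$, $R_*$ and the attachments at $J$.

In \eqref{eq:star}, keep only the attachments at $J$ and the edges $ge_g$. Letting every $k_{ge_g}\to\infty$ gives $\Delta(F-Z)\Delta(R-Z')\le\Delta(F-Z')\Delta(R-Z)$. With the attachments set to zero, this shows that $R_*-Z'$ is regular. Letting the loop entries at the $e_g$ tend to infinity then gives
\begin{equation}\label{eq:star2}
\Delta(F-Z)\,\Delta(R_*-Z')\le\Delta(F-Z')\,\Delta(R_*-Z).
\end{equation}
Each $e_g$ is removable from $R-Z'$, so it lies in a $Z'$-branch, whose only neighbour in $C$ is $g$.

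A generic null vector of $H-Z-x$ restricts to a null vector of $C_*$ that is nonzero at $h$. So $C_*-h$ is regular. Also, every null vector $\mu$ of $C_*$ extends to one of $H-Z'-x$. Indeed, $(R-Z')\cup L$ is regular, so the constraints at its variables can be solved. We may then set the solution to zero on the $Z'$-branches adjacent to variables of $C_*$; by Lemma~\ref{lem:branch}(a,b), all constraints now hold. By Lemma~\ref{lem:branch}(a), the coordinates of $\mu$ on $J$ are therefore fixed nonzero multiples of $\mu_h$, with the same multiples as for $H-Z'-x-y$.

This has two consequences. First, no equation of $J-h$ is removable from $C_*-h$. Taking a Schur complement gives $\Delta(F-Z-h)=\Delta(C_*-h)\Delta(R_*-Z)$, and likewise for $Z'$. Second, take a generic null vector $m$ of $H-Z'-x-y$ and a null vector $\mu$ of $C_*$ with $\mu_h=m_h$. Use $\mu$ on $C_*$, $m$ on the $Z'$-branches adjacent to $J$, and zero elsewhere. This is a null vector of $F-Z'$, so $h$ and the equations of those branches are removable from $F-Z'$.

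Attach a new variable $u$ to $h$, and call the result $F_1$. By the first consequence, \eqref{eq:star2} says that $\mathrm v_{F_1}(u|Z)\le\mathrm v_{F_1}(u|Z')$. By the second, Lemma~\ref{lem:var} with $Z$ and $Z'$ exchanged gives (iii).
\end{proof}

\subsection{Reduction to the Target Paths}\label{app:red}
The letters $R$, $J$ and $P$ now take new meanings. Fix $b_{vv}=1$ for $v\ne x$. The column $x$ of $B$, including $b_{xx}$, stays arbitrary; both $\beta_{yx|Z}$ and $\tau$ are linear in it.

Let $R=H-x-D-\hat D$. Let $J$ consist of $\hat x$ and the equations of the heads of exits, and let $J_D\subseteq J$ correspond to the exits from $D$. We drop hats in subscripts. Put $E=B[J,D\cup x]$, whose free entries are the exits and $b_{xx}$. Call the edges between $\hat D$ and $R$ \emph{side edges}. With $\Gamma=K_{R-Z}^{-1}$ and $Y=K[\hat D,R-Z]$, define
\[
Q=\Gamma_{JJ}\ge0,\qquad\Lambda=(Y\Gamma)_{\cdot J},\qquad W=\Omega_{\hat D}-Y\Gamma Y^\top>0 .
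\]
These matrices involve neither $E$ nor the directed edges within $D\cup x$. Eliminating $R-Z$ from \eqref{eq:beta} shows that $\beta_{vx|Z}=\xi_v$ for $v\in D\setminus Z$, where $\xi$ minimizes
\begin{equation}\label{eq:energy}
\bigl|W^{-1/2}(B[\hat D,D\cup x]-\Lambda E)\xi\bigr|^2+(E\xi)^\top QE\xi
\end{equation}
subject to $\xi_x=1$ and $\xi_{Z\cap D}=0$. We need three facts.
\begin{itemize}
\item[(F1)] For $c\in J$, the derivatives of $Q$, $\Lambda$ and $W$ in $\omega_{cc}$ are $-Q_{\cdot c}Q_{c\cdot}$, $-\Lambda_{\cdot c}Q_{c\cdot}$ and $\Lambda_{\cdot c}\Lambda_{\cdot c}^\top$. If $Q_{cc}\neq0$, then $1/Q_{cc}-\omega_{cc}$ and $\Lambda_{\cdot c}/Q_{cc}$ are constant in $\omega_{cc}$.
\item[(F2)] If $Q\theta=0$, then $\Lambda\theta=0$.
\item[(F3)] Multiplying the side edges at each $\hat v$ by $t_v$ multiplies $\Lambda_{v\cdot}$ by $t_v$ and $(W-\Omega_{\hat D})_{vw}$ by $t_vt_w$. This is allowed for all small $t$.
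\end{itemize}
Only (F2) needs an argument. The vector $(m,\xi)=\Gamma_{\cdot J}\theta$ satisfies $m^\top\Omega m=\theta^\top Q\theta=0$, so $m=0$ and $B\xi=\theta$. Thus $\xi$ is supported on vertices reached from heads of exits by directed paths that avoid $Z\supseteq M$. None of them is a parent of $D$, since it would then lie on a target path.

Let $\tau_{hg}$ be the sum of the path products from $g$ to $h$ within $D\cup x$. Put $\tau_g=\tau_{gx}$ and $\mu_g=\tau_{yg}\tau_g$, so that $\mu_g$ is the part of $\tau$ that passes through $g$. Further put
\[
B_0=B[\hat D,D],\quad E_0=B[J,D],\quad\Sigma=B_0^{-1}WB_0^{-\top},\quad P=E_0^\top QE_0 .
\]
Let $\sigma_g=\Sigma_{yg}$ and $\sigma_x=0$, and let $\vec\tau$ and $\vec\sigma$ be the corresponding vectors on $D\cup x$. Note that $\sigma_g$ is affine in $\omega_{hh}$, for $h\in D$, with slope $\tau_{yh}\tau_{gh}$.

For the rest of this subsection let $Z\cap D=\emptyset$. With $d=\xi-\vec\tau$ and $\theta=E\vec\tau$, the normal equations of \eqref{eq:energy} are
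\begin{equation}\label{eq:normal}
(B_0-\Lambda E_0)d-\Lambda\theta=-Wn,\qquad(B_0-\Lambda E_0)^\top n=E_0^\top Q(E_0d+\theta).
\end{equation}
For arbitrary $\theta$, their solution has $d_y=\eta^\top\theta$, where $\eta_c=-(K_{H-Z-x}^{-1})_{y\hat c}$ does not involve the column $x$. The same equations describe $G^+$ when $\theta$ is the column of $i$. Hence
\begin{equation}\label{eq:eta}
\gamma_Z=\eta^\top E\vec\tau\ \text{ in }G,\qquad\beta_{yi|Z\cup x}=\eta^\top\theta\ \text{ in }G^+ .
\end{equation}
Expanding \eqref{eq:normal} in powers of $E$ gives
\begin{equation}\label{eq:expand}
\gamma_Z=\ell(E)+(B_0^{-1}\Lambda E_0B_0^{-1}\Lambda E\vec\tau)_y-q(E)+O(|E|^3),
\end{equation}
where $\ell(E)=(B_0^{-1}\Lambda E\vec\tau)_y$ and $q(E)=(E\vec\sigma)^\top QE\vec\tau$. By (F3), $\ell\equiv0$ only if $\Lambda\equiv0$. If just two free entries $E_{cg}=a$ and $E_{eh}=b$ are nonzero, then
\begin{equation}\label{eq:q}
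q=Q_{cc}\sigma_g\tau_g\,a^2+Q_{ce}(\sigma_g\tau_h+\sigma_h\tau_g)\,ab+Q_{ee}\sigma_h\tau_h\,b^2 .
\end{equation}

The set $Z$ measures $g$ exactly when $P_{gg}\not\equiv0$. In $G^\circ$, absorb the new vertices into the errors. The partial covariances of $i_{gc}$ with $y$ and with $i_{he}$, given $Z\cup x$, are then nonzero multiples of $(B_0^{-1}\Lambda)_{yc}$ and $Q_{ce}$. So a set that measures some vertex is a proxy set exactly when $\Lambda\equiv0$ and $E^\top QE$ is diagonal.

Put $\nu_g=\sigma_g-\tau_{yg}\Sigma_{gg}$, so that $\nu_y=0$. For $g\ne y$, this is the value of $\sigma_g$ when the edges out of $g$ are set to zero. The back-door requirement in the definition of an attenuating set therefore says that $\nu_g\equiv0$.

\begin{lem}\label{lem:proxy}
Let $Z$ be a proxy set, and put $\kappa=1/\det(I+\Sigma P)$.
\begin{itemize}
\item[(a)] If $Z$ measures only $s$, then $\gamma_Z=-\tau_s\sigma_s/(\Sigma_{ss}+1/P_{ss})$.
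\item[(b)] Let $Z$ be attenuating. Let $s$ be the last measured vertex, or a later vertex that lies on exactly the same target paths. Then $\beta_{sx|Z}=\kappa\tau_s$ and $\gamma_Z=-(1-\kappa)\mu_s$.
\item[(c)] Suppose that $Z$ measures at least two vertices, and that $\sigma_g\tau_g\sigma_h\tau_h\ge0$ everywhere for all measured $g,h$. Then $Z$ is attenuating.
\end{itemize}
\end{lem}
\begin{proof}
For a proxy set, \eqref{eq:normal} reduces to $d=-\Sigma P\xi$. This gives (a).

(b) Let $g$ be measured, and let $h$ be a later vertex on exactly the same target paths. Then $\tau_h=\tau_{hg}\tau_g$ and $\tau_{yg}=\tau_{yh}\tau_{hg}$, and
\[
0=\nu_g=\tau_{yh}(\Sigma_{hg}-\tau_{hg}\Sigma_{gg})+(\sigma_g-\tau_{yh}\Sigma_{hg}).
\]
If $h=y$, the second bracket is zero. Otherwise neither bracket involves the edges out of $h$. In both cases both brackets vanish. In particular $d_y=\tau_{ys}d_s$ and $d_s=\tau_{sk}d_k$, where $k$ is the last measured vertex.

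Restrict $\Sigma$, $P$, $\xi$ and $\vec\tau$ to the measured vertices. Then $\Sigma$ is the covariance matrix of a Markov chain, so $\Sigma^{-1}$ is tridiagonal, and $\Sigma^{-1}\vec\tau$ is supported on the first vertex. We have $\xi=(\Sigma^{-1}+P)^{-1}\Sigma^{-1}\vec\tau$. The corner cofactor of a tridiagonal matrix does not involve its diagonal. Hence $\xi_k/\tau_k=\det\Sigma^{-1}/\det(\Sigma^{-1}+P)=\kappa$, and (b) follows.

(c) Let $g$ be earlier than $h$. Letting $\omega_{hh}\to\infty$ gives $\sigma_g\tau_g\mu_h\ge0$, and then $\omega_{gg}\to\infty$ gives $\mu_g\mu_h\ge0$. Multiply the edges out of $g$ by a small number of either sign. This changes the sign of $\mu_g\mu_h$ unless every target path through $h$ contains $g$. The converse inclusion follows in the same way, or trivially if $h=y$. So all measured vertices lie on the same target paths.

It follows that $\sigma_g\tau_g$ has the sign of $\mu_g$ for the first measured $g$, and by the hypothesis for all of them. Thus $\tau_{yg}(\tau_{yg}\Sigma_{gg}+\nu_g)\ge0$. Scaling the edges out of $g$ again gives $\nu_g\equiv0$.
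\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:proxy}]
Letting $P_{ss}\to\infty$ in \eqref{eq:energy} imposes $\xi_s=0$. So $\gamma_{Z\cup s}$ is $-\tau_s\sigma_s/\Sigma_{ss}$ in case (a) of Lemma~\ref{lem:proxy}, and $-\mu_s$ in case (b). The formula follows.
\end{proof}

\subsection{Proofs of the Main Results}
Write $\beta,\gamma$ and $\beta',\gamma'$ for the coefficients and biases of $Z$ and $Z'$. We prove Corollary~\ref{cor:med} first, because the theorem uses it.

\begin{proof}[Proof of Corollary~\ref{cor:med}]
Choose a target path through some $g\in Z'\cap D$. If all other edges are set to zero, then $\gamma'=-\tau\neq0$. So $\gamma\ne0$, and the path contains some $m\in Z$. Let $v$ be the earlier of $g$ and $m$, and let $w$ be the later. A regression coefficient does not involve the edges out of its covariates. We claim that neither $\beta$ nor $\beta'$ involves the edges out of $w$. This is clear if $v=w$.

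Otherwise, return to generic parameters and multiply the edges out of $v$ by $t$. The coefficient whose covariate set contains $v$ is constant in $t$. The other has a finite limit, the same for $t\to\pm\infty$. Indeed, unless $v$ is also one of its covariates, its numerator in \eqref{eq:beta} has degree at most two in $t$, and its denominator has degree two because $\hat v$ is removable. Meanwhile $\tau$ is affine in $t$ with nonzero slope. The inequality $(\beta-\beta')(\beta+\beta'-2\tau)\ge0$ forces the two limits to agree. So the first coefficient is a limit of the second, and the claim follows.

Finally, scale the edges out of $w$ so that $\tau=\beta$. Dominance gives $\beta'=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:between}]
\emph{Sufficiency.} By Proposition~\ref{prop:core} and \eqref{eq:eta}, condition (a) says that $\eta'\equiv0$, and (b) says that $\beta'\equiv\beta$. Condition (c) says that
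\begin{equation}\label{eq:twin}
|\eta'^\top\theta|\le|\eta^\top\theta|\quad\text{for all }\theta\text{ and all parameters.}
\end{equation}
Under (d), give the new edges of $G^s$ coefficients $a$ on $s\to s^*$ and $b$ on $i\to s^*$, and give $s^*$ the error variance $\omega$. Minimizing over $\xi_{s^*}$ leaves the penalty $(a\xi_s+b)^2/(\omega+1/P_{ss})$, so
\begin{equation}\label{eq:split}
\beta_{yi|Z\cup x}=-\frac{ab\,\sigma_s}{a^2\Sigma_{ss}+\omega+1/P_{ss}} .
\end{equation}
Taking $a=1$ and $\omega\to0$ gives dominance, by Lemma~\ref{lem:proxy}(a). By Lemma~\ref{lem:proxy}(b), the last requirement of (e) says that $\kappa\le\kappa'$, which for such sets is equivalent to dominance. Condition (f) suffices by Proposition~\ref{prop:proxy}. In every case these formulas and the sign statement in Proposition~\ref{prop:core} give $\gamma\gamma'\ge0$. Corollary~\ref{cor:between} therefore follows once necessity is proved.

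\emph{Necessity.} Let $Z'$ dominate $Z$. If $Z'$ meets $D$, then (b) holds by Corollary~\ref{cor:med}. So assume that $Z'\cap D=\emptyset$. If $\Lambda'\equiv0$ and $Z'$ measures no vertex, then $\eta'\equiv0$ by \eqref{eq:normal}, and (a) holds. We exclude this as well.

If $Z\cap D=\emptyset$ and $\Lambda\equiv0$, the lowest terms of \eqref{eq:expand} give $\Lambda'\equiv0$ and $|q'|\le|q|$. We distinguish three cases.

\medskip\noindent
\emph{Case 1: $Z\cap D=\emptyset$, and either $\Lambda\not\equiv0$ or $q$ is indefinite at some parameter point.} We prove \eqref{eq:twin}. First we show that, for a scalar function $r$,
\begin{equation}\label{eq:prop}
\Lambda'=r\Lambda,\qquad Q'[J_D,J]=r\,Q[J_D,J].
\end{equation}
Let $q_0$ be the form $q$ with zero side edges, diagonal $\Omega_{\hat D}$, and positive coefficients within $D\cup x$. Then $\vec\sigma$ is the same for both sets, and $\sigma_g,\tau_g>0$ on $D$. By \eqref{eq:q}, the second identity in \eqref{eq:prop} follows from $q_0'=rq_0$.

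Suppose $\Lambda\not\equiv0$. Replace $E$ by $\varepsilon E$, scale the side edges by $\varepsilon t_v$, and let $\varepsilon\to0$. This gives
\[
|\ell'_t-q_0'|\le|\ell_t-q_0|\quad\text{for all $t$ and $E$},\qquad \ell_t=\textstyle\sum_vt_v\tau_{yv}\Lambda_{v\cdot}E\vec\tau .
\]
Inside the absolute values are affine functions of $t$, and the one on the right is nonconstant. So they are proportional, with a factor of modulus at most one. This factor is a bounded ratio of linear forms in $E$, and hence does not depend on $E$. This gives \eqref{eq:prop}.

Suppose instead that $\Lambda\equiv0$. A quadratic form that vanishes on the zeros of an indefinite form is a multiple of it. So $q'$ is proportional to $q$ on an open set of parameters, and hence identically. Specializing to $q_0$ gives \eqref{eq:prop}. In both situations $r\not\equiv0$, because (a) was excluded.

Suppose that $Q[J_D,J_D]$ has rank at most one. Call $\theta$ \emph{negligible} if it is supported on $J_D$ and $Q\theta=0$. By (F2), \eqref{eq:normal} and \eqref{eq:prop}, both $\eta$ and $\eta'$ annihilate negligible vectors. Every $\theta$ is the sum of a negligible vector, a multiple of $\sum_{g\in D}\tau_gE_{\cdot g}$, and a possible column $E_{\cdot x}$. Modulo negligible vectors, $E\vec\tau$ therefore takes every value as the column $x$ of $B$ varies. Since $\eta$ and $\eta'$ do not involve that column, \eqref{eq:twin} follows.

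Now suppose that the rank is at least two. Differentiate \eqref{eq:prop} in $\omega_{cc}$, where $c\in J_D$ and $Q_{cc}\not\equiv0$. By (F1), $(\partial r)Q=(r-r^2)Q_{\cdot c}Q_{c\cdot}$ on $J_D\times J_D$. Comparing ranks gives $r\equiv1$, so the two sets measure the same vertices. There are three possibilities.
\begin{itemize}
\item $\Lambda\equiv0$ and only $s$ is measured. Then \eqref{eq:normal} gives $\eta=-\sigma_sQE_{\cdot s}/(1+P_{ss}\Sigma_{ss})$. So $\eta'$ is a multiple of $\eta$, and dominance gives \eqref{eq:twin}.
\item $\Lambda\equiv0$ and at least two vertices are measured. Since $q'$ is proportional to $q$, the ratio $\sigma_g'/\sigma_g$ is the same for all measured $g$. Let $s$ be the last of them. Computed at an earlier vertex, the ratio does not involve $\omega_{ss}$. But $\sigma_s$ and $\sigma'_s$ have the same nonzero slope in $\omega_{ss}$, so the ratio is one.
\item $\Lambda\not\equiv0$. Then $\gamma^2-\gamma'^2=2\ell\,(q'-q)+O(|E|^4)$. The cubic term of a nonnegative function must vanish, so $q'=q$.
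\end{itemize}
In the last two, $\sum_{v,w}\tau_{yv}(W'-W)_{vw}\tau_{gw}\equiv0$ for every measured $g$. Use (F3) and take positive coefficients within $D$. It follows that $W'$ and $W$ agree in every column $w$ that has a directed path within $D$ to a measured vertex. By (F2) and reverse induction along the topological order, the vector $n$ in \eqref{eq:normal} vanishes at all other $w$. The two systems therefore have the same solution, and $\eta'=\eta$. So (c) holds throughout Case 1.

\medskip\noindent
\emph{Case 2: $Z\cap D=\emptyset$, $\Lambda\equiv0$, and $q$ is semidefinite at every parameter point.} In \eqref{eq:q}, let $g$ be earlier than $h$, allowing $g=x$. Replace $b$ by $b/\omega_{hh}$ and let $\omega_{hh}\to\infty$. Then
\[
q\to Q_{cc}\sigma_g\tau_g\,a^2+Q_{ce}\tau_{yh}\tau_g\,ab .
\]
Semidefiniteness gives $Q_{ce}\equiv0$. The same limit in $|q'|\le|q|$ then gives $Q'_{ce}\equiv0$. Also $|P'_{gg}\sigma'_g|\le|P_{gg}\sigma_g|$ for each $g$. So $Z$ measures every vertex that $Z'$ measures, and both are proxy sets.

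Suppose that $Z$ measures only $s$. By Lemma~\ref{lem:proxy}(a), after scaling the exits of $s$ by $a$,
\[
|\sigma_s'|\,(a^2\Sigma_{ss}+1/P_{ss})\le|\sigma_s|\,(a^2\Sigma'_{ss}+1/P'_{ss}).
\]
Keep a single exit $s\to c$ with $Q'_{cc}\not\equiv0$, and let $\omega_{cc}\to\infty$. By (F1), $\Sigma$ and $\Sigma'$ stay fixed, while $1/P_{ss}$ and $1/P'_{ss}$ grow at the same rate. So $|\sigma'_s|\le|\sigma_s|$. Adding $\omega$ times this inequality to the previous one, and using \eqref{eq:split} and Proposition~\ref{prop:core}, gives (d).

Suppose that $Z$ measures at least two vertices. Since $q=\sum_gP_{gg}\sigma_g\tau_g$ is semidefinite, Lemma~\ref{lem:proxy}(c) shows that $Z$ is attenuating. Let $g\ne y$ be measured by $Z'$. When the edges from $g$ into $D$ vanish, $\sigma_g=0$ and hence $\sigma_g'=0$. So $\nu'_g\equiv0$, and $Z'$ is attenuating. Lemma~\ref{lem:proxy}(b) and Proposition~\ref{prop:core} give (e).

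\medskip\noindent
\emph{Case 3: $Z$ contains some $m\in D$.} Multiply the edges from $m$ into $D$ by $t$. Then $\beta$ is unchanged and $\tau$ is affine in $t$ with nonzero slope. So $\gamma$ has a unique zero $t^*$, and $\gamma'$ vanishes there too. Let $\gamma_0$ be the value of $\gamma$ at $E=0$.

First keep a single free entry $E_{cg}=a$, and suppose that $\gamma'=a\tau_g\eta'_c\not\equiv0$. The numerator of $\eta'_c$ is a cofactor that does not contain $\omega_{cc}$. So the finitely many zeros of $\gamma'$ in $t$ do not depend on $\omega_{cc}$. By continuity neither does $t^*$, and hence neither does $\beta$. Letting $\omega_{cc}\to\infty$ removes $a$ from \eqref{eq:energy}, by (F1) and (F2). Hence $\gamma=\gamma_0$ for all $a$.

If $g=x$, this is impossible, because $\gamma'$ is linear in $a$ and bounded by $|\gamma_0|$. So $\gamma'\equiv0$ for each such entry, and $\Lambda'_{\cdot c}\equiv0$. Now let $g\in D$ and $Q'_{cc}\not\equiv0$, and put $\lambda=B_0^{-1}\Lambda'_{\cdot c}$. Minimizing \eqref{eq:energy} gives
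\[
\gamma'=-\tau_g\,\frac{a^2Q'_{cc}\sigma'_g-a\lambda_y(1-a\lambda_g)}{a^2Q'_{cc}\Sigma'_{gg}+(1-a\lambda_g)^2}.
\]
Its limit as $a\to\infty$ is the bias from adjusting for $g$ in the model on $D\cup x$ with exogenous $x$ and error covariance $W'+\Lambda'_{\cdot c}\Lambda_{\cdot c}'^\top/Q'_{cc}$. Likewise, $\gamma_0$ is the bias from adjusting for $Z\cap D$ with error covariance $W$. Neither matrix involves the directed edges within $D\cup x$, and both equal $\Omega_{\hat D}$ when the side edges vanish. The proof of Corollary~\ref{cor:med} therefore applies, and the limit equals $\gamma_0$. (If $g=y$, the limiting coefficient is zero, and only the last step of that proof is needed, with $w=m$.)

Since $|\gamma'|\le|\gamma_0|$ for both signs of $a$, the term of order $1/a$ must vanish:
\[
\lambda_y(Q'_{cc}\Sigma'_{gg}+\lambda_g^2)=2\lambda_g(Q'_{cc}\sigma'_g+\lambda_y\lambda_g).
\]
The coefficient of $\omega_{gg}$ gives $\lambda_y=2\tau_{yg}\lambda_g$. By (F3), $\Lambda'_{vc}(\tau_{yv}-2\tau_{yg}\tau_{gv})\equiv0$ for each $v\in D$. The second factor contains every path from $v$ to $y$ within $D$ with coefficient $\pm1$. So $\Lambda'_{\cdot c}\equiv0$. Columns with $Q'_{cc}\equiv0$ vanish by (F2). We have shown that $\Lambda'\equiv0$, so $Z'$ measures some vertex, and that
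\begin{equation}\label{eq:g0}
\gamma_0=-\tau_g\sigma'_g/\Sigma'_{gg}\quad\text{for every $g$ measured by }Z' .
\end{equation}

Next keep two entries $E_{cg}=\varepsilon a$ and $E_{eh}=\varepsilon b$, with $g$ earlier than $h$. Suppose $Q'_{ce}\not\equiv0$, so that $Z'$ measures $h$. Multiply the edges from $D\cup x$ into $h$ by $\rho$. At $\rho=0$ we have $\tau_h=0$ and $\sigma'_h\ne0$, so $\gamma_0$ changes sign there by \eqref{eq:g0}. Hence $\gamma$ has a zero $\rho_\varepsilon\to0$, at which $\gamma'=-\varepsilon^2q'+O(\varepsilon^3)$ also vanishes. So $q'=0$ at $\rho=0$ for all $a,b$. But its cross coefficient there is $Q'_{ce}\sigma'_h\tau_g\ne0$, a contradiction. Thus $Z'$ is a proxy set.

By \eqref{eq:g0} and Lemma~\ref{lem:proxy}(c), $Z'$ measures a single vertex or is attenuating. With $s$ the last measured vertex, Proposition~\ref{prop:proxy} and its proof give $\gamma_{Z'\cup s}=\gamma_0$ and $\gamma'=(1-\kappa')\gamma_0$. For generic $E$ we have $\kappa'<1$, so $\gamma_0$ vanishes at $t^*$. Since $\gamma-\gamma_0$ does not depend on $t$, it follows that $\gamma\equiv\gamma_{Z'\cup s}$. This is (f).

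\emph{Complexity.} An edge occurs in a configuration exactly when one of its entries lies in a perfect matching between the rows and columns of $K[H-Z-y,H-Z-x]$. So cores can be computed by bipartite matching. Two vertices of $D$ lie on the same target paths exactly when deleting either one leaves the other on no target path. The remaining requirements are polynomially many reachability or d-separation tests.
\end{proof}

\end{document}
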